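# A Short Proof of Strong Consistency for Divergence Estimation on Empirically Equivalent Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof that the partition estimator of Wang, Kulkarni, and Verdú converges almost surely to $D(P\,\|\,Q)$. The divergence need only be finite, the two samples may depend on each other arbitrarily, and the number of cells and the number of points per cell may grow arbitrarily slowly. One deterministic inequality bounds the estimator by two one-sample statistics, and each is controlled by Markov's inequality. We obtain both the iterated limit in the two sample sizes and the joint limit whenever the number of cells is negligible compared with the size of the sample from $P$. Without this last condition the joint limit is shown to fail.**

***Index Terms*—Data-dependent partition, divergence, spacings, strong consistency, universal estimation.**

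## I. Introduction

For probability measures $P\ll Q$ on $\mathbb R$, with $f=\mathrm dP/\mathrm dQ$, the Kullback–Leibler divergence is

$$D=D(P\,\|\,Q)=\int\log f\,\mathrm dP. \tag{1}$$

Wang, Kulkarni, and Verdú [1] estimate $D$ from $n$ observations of $P$ and $m$ observations of $Q$. They cut the line into $T_m$ cells holding equally many observations of $Q$ and compare the two empirical measures on these cells. Their main theorem asserts almost-sure convergence as $n,m\to\infty$, provided that both the number of cells and the number of points per cell tend to infinity.

The meaning of this limit needs care. As an unrestricted double limit, the assertion is false for every $P$ and $Q$, because the estimate is always at least $\log(T_m/2n)$. The proof in [1] sends $n$ to infinity first (see its equations (30) and (38)). It uses a Vapnik–Chervonenkis-type theorem of Lugosi and Nobel [2] to show that the empirical cells approach the true quantile cells. It also holds the number of cells fixed after its equation (37), with thresholds that depend on that number. A growing $T_m$ therefore requires a further argument.

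Among later works, the closest is that of Silva and Narayanan [3]. Also using Vapnik–Chervonenkis theory, they give sufficient conditions for strong consistency of a modified, Barron-type histogram estimate on data-dependent partitions of $\mathbb R^d$. Bu *et al.* [4] apply [2] to a one-sample variant, with $Q$ known and $f$ bounded away from zero and infinity. Related estimators are studied by Pérez-Cruz [5], through waiting-time distributions, and by Stein and de Frutos [6], through rank histograms.

This paper proves the theorem of [1] under its original hypotheses, with $T_m$ growing, both as an iterated limit and as a joint limit over the largest possible range of sample sizes. The proof uses no Vapnik–Chervonenkis theory, no notion of convergence of partitions, and no cell-by-cell error estimates. These are replaced by a single inequality that separates the two samples (Lemma 1), which we have not seen elsewhere. The remaining ideas are classical and are credited where they occur. Beyond basic measure theory, we quote only the strong law of large numbers, the Glivenko–Cantelli theorem, and the exponential representation of uniform spacings.

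Section II contains the theorem and its complete proof. Section III shows that the condition on the sample sizes is sharp, and Section IV notes a consequence for data with memory.

## II. Consistency of the Partition Estimator

### A. The Estimator

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) with law $P$, and let $Y_1,Y_2,\ldots$ be i.i.d. with an atom-free law $Q$. Nothing is assumed about the joint law of the two sequences. Write $P_n$ and $Q_m$ for the empirical measures of $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_m$. We discard the null event that two $Y_j$ coincide.

Given an integer $1\le\ell=\ell_m\le m$, put $T=T_m=\lfloor m/\ell\rfloor$. Cut the line at the order statistics $Y_{(\ell)},Y_{(2\ell)},\ldots,Y_{((T-1)\ell)}$ into intervals $I_1,\ldots,I_T$, assigning each cut point to the interval on its left. The estimator of [1] is

$$\hat D_{n,m}=\sum_{i=1}^{T}p_i\log\frac{p_i}{q_i},\qquad p_i=P_n(I_i),\quad q_i=Q_m(I_i), \tag{2}$$

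with natural logarithms and $0\log0=0$. If $g$ denotes the function equal to $p_i/q_i$ on $I_i$, then $\hat D_{n,m}=\int\log g\,\mathrm dP_n$.

Each cell holds between $\ell$ and $2\ell$ of the $Y_j$, and $\ell T\le m\le2\ell T$. Hence

$$\frac1{2T}\le q_i\le\frac2T. \tag{3}$$

### B. Convergence Analysis

*Theorem 1:* Let $P$ and $Q$ be atom-free (for instance, absolutely continuous) probability measures on $\mathbb R$ with $D<\infty$. Suppose that $\ell_m,T_m\to\infty$. Then, with probability one,

$$\hat D_{n,m}\to D\quad\text{along every sequence with } n,m\to\infty \text{ and } T_m/n\to0, \tag{4}$$

and

$$\lim_{m\to\infty}\lim_{n\to\infty}\hat D_{n,m}=D. \tag{5}$$

Since $T_m/m\to0$, the condition $T_m/n\to0$ is automatic when $n=m$, or whenever $m=O(n)$.

The lower bound on $\hat D_{n,m}$ will follow from weak convergence. For the upper bound, fix an even integer $r\ge2$. Put $N=\lceil n/r\rceil$ and divide the line into nonrandom intervals $J_1,\ldots,J_N$, each of $Q$-measure $1/N$. Let $h$ equal $NP_n(J_j)$ on $J_j$, and define

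$$H_n=\int\log h\,\mathrm dP_n,\qquad R_m=\left(\sum_{i=1}^Tq_i\left(\frac{Q(I_i)}{q_i}\right)^{r}\right)^{1/r}. \tag{6}$$

The statistic $H_n$ involves only the $X$ sample and $R_m$ only the $Y$ sample. The next lemma thus makes dependence between the samples irrelevant.

*Lemma 1:* For all $n$ and $m$,

$$\left(1-\frac1r\right)\hat D_{n,m}\le H_n+\log\left(R_m+\frac{4rT}{n}\right). \tag{7}$$

*Proof:* Both $g$ and $h$ are positive $P_n$-almost everywhere. Each $J_j$ contributes at most $1/N$ to $\int h^{-1}\,\mathrm dP_n$. The interval $I_i$ contains all but at most two of the $J_j$ that it meets, so it meets at most $NQ(I_i)+2$ of them. By (3),

$$\int_{I_i}\frac{\mathrm dP_n}{h}\le Q(I_i)+\frac2N\le q_i\left(\frac{Q(I_i)}{q_i}+\frac{4rT}{n}\right).$$

Put $\lambda=1-1/r$. Jensen's inequality gives

$$e^{\lambda\hat D_{n,m}-H_n}\le\int\frac{g^\lambda}{h}\,\mathrm dP_n\le\sum_i q_i\left(\frac{p_i}{q_i}\right)^{\lambda}\left(\frac{Q(I_i)}{q_i}+\frac{4rT}{n}\right).$$

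With respect to the weights $q_i$, the factor $(p_i/q_i)^\lambda$ has $L^{1/\lambda}$ norm $1$, and the last factor has $L^r$ norm at most $R_m+4rT/n$. Hölder's inequality yields (7). □

To bound $H_n$, we combine two devices from universal coding: Shtarkov's sum of maximized likelihoods [7], and Markov's inequality for a likelihood ratio, as used by Barron [8].

*Lemma 2:* Almost surely,

$$\limsup_{n\to\infty}H_n\le D+\frac{1+\log(1+r)}{r}. \tag{8}$$

*Proof:* Let $L_n=\prod_{s\le n}f(X_s)$, which is almost surely positive. Change measure from $P$ to $Q$ and sum over the possible counts $k_j$ of the cells $J_j$:

$$\mathrm E\,\frac{e^{nH_n}}{L_n}\le\int e^{nH_n}\,\mathrm dQ^{\otimes n}=\sum_{k_1+\cdots+k_N=n}\frac{n!}{k_1!\cdots k_N!}\prod_j\left(\frac{k_j}{n}\right)^{k_j}.$$

Each term is a multinomial probability, hence at most $1$. The number of terms is at most $\binom{n+N}{N}\le(e(1+n/N))^N\le(e(1+r))^N$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

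$$e^{nH_n}\le n^2\,(e(1+r))^N L_n\quad\text{for all large } n.$$

Now $\log f\in L^1(P)$, because $D<\infty$ and $f\log f\ge-1/e$. The strong law gives $n^{-1}\log L_n\to D$, and $N/n\to1/r$. □

*Lemma 3:* Almost surely, $\limsup_{m\to\infty}R_m\le1$.

The proof is Cantelli's fourth-moment argument, applied through the following standard representation.

*Proposition 1 (see Pyke [9]):* The $m+1$ consecutive gaps into which $m$ i.i.d. uniform points divide $[0,1]$ have the joint law of $(E_1/S,\ldots,E_{m+1}/S)$, where the $E_j$ are i.i.d. exponential with mean $1$ and $S=\sum_jE_j$.

We also use the fact that, for independent $\xi_1,\ldots,\xi_t$ and even $k$,

$$\mathrm E\Big(\sum_i(\xi_i-\mathrm E\xi_i)\Big)^k\le C_k\,t^{k/2}\max_i\mathrm E\,\xi_i^k. \tag{9}$$

To see this, expand the power. Terms in which some index occurs exactly once have mean zero. There are $O(t^{k/2})$ others, each with mean at most $2^k\max_i\mathrm E\xi_i^k$ by Hölder's inequality.

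*Proof of Lemma 3:* The distribution function of $Q$ maps the $Y_j$ to i.i.d. uniform points. Thus $Q(I_i)$ is a sum of $c_i\ge\ell$ consecutive gaps, where $c_i=mq_i$ for $i<T$ and $c_T=mq_T+1$. To bound the tail of $R_m$ for a given $m$, we may therefore take $Q(I_i)=c_iA_i/S$, where the $A_i$ are averages of disjoint blocks of $c_i$ exponentials. Since $c_i\le(1+1/\ell)mq_i$, the triangle inequality gives

$$R_m\le\left(1+\frac1\ell\right)\frac mS\left(1+W^{1/r}\right),\qquad W=\sum_iq_i(A_i-1)^r. \tag{10}$$

By (9), $\mathrm E(A_i-1)^k=O(\ell^{-k/2})$ for each even $k$, uniformly in $i$. In particular $\mathrm EW\to0$. Applying (9) to $W$ and to $S$, and using (3) and $\ell T\ge m/2$, we get

$$\mathrm E(W-\mathrm EW)^4=O(T^2\cdot T^{-4}\ell^{-2r})=O(m^{-2}),\qquad \mathrm E\left(\frac S{m+1}-1\right)^4=O(m^{-2}).$$

By (10) and Markov's inequality, $\Pr(R_m>1+\epsilon)=O(m^{-2})$ for every $\epsilon>0$. The Borel–Cantelli lemma finishes the proof. □

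*Proof of Theorem 1:* Fix an outcome for which Lemmas 2 and 3 hold for every even $r$, and for which $P_n\to P$ and $Q_m\to Q$ uniformly over intervals. By the Glivenko–Cantelli theorem, almost every outcome qualifies. Take any sequence as in (4).

*Upper bound.* The three lemmas give

$$\left(1-\frac1r\right)\limsup\hat D_{n,m}\le D+\frac{1+\log(1+r)}r.$$

Letting $r\to\infty$ yields $\limsup\hat D_{n,m}\le D$.

*Lower bound.* This is the usual argument for lower semicontinuity of divergence, by the variational bound of Donsker and Varadhan [10]. By (3) and uniform convergence, $\max_iQ(I_i)\to0$. Since $P\ll Q$, also $\max_iP(I_i)\to0$, and so $\max_ip_i\to0$.

The probability measure $\mathrm d\hat P=g\,\mathrm dQ_m$ gives each $I_i$ the same mass as $P_n$ does. Their distribution functions therefore differ by at most $\max_ip_i$, and $\hat P\to P$ weakly. For bounded continuous $\varphi$, Jensen's inequality gives

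$$\int\varphi\,\mathrm d\hat P-\hat D_{n,m}=\int\log\frac{e^\varphi}{g}\,\mathrm d\hat P\le\log\int e^\varphi\,\mathrm dQ_m.$$

Passing to the limit,

$$\liminf\hat D_{n,m}\ge\int\varphi\,\mathrm dP-\log\int e^\varphi\,\mathrm dQ. \tag{11}$$

Every bounded Borel function is the limit, $Q$-almost everywhere and hence $P$-almost everywhere, of a uniformly bounded sequence of continuous functions. So (11) holds for $\varphi=\max(-K,\min(K,\log f))$ with $K>0$. Here $|\varphi|\le|\log f|$ and $e^\varphi\le1+f$. As $K\to\infty$, dominated convergence sends the right side of (11) to $D-\log1=D$. This proves (4).

*Iterated limit.* For fixed $m$, uniform convergence gives

$$\lim_{n\to\infty}\hat D_{n,m}=d_m:=\sum_iP(I_i)\log\frac{P(I_i)}{q_i}. \tag{12}$$

Choose $n(m)\ge m$ with $|\hat D_{n(m),m}-d_m|\le1/m$. Applying (4) to this sequence gives $d_m\to D$, which is (5). □

## III. Sharpness of the Sample-Size Condition

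This section is not needed for Theorem 1. It shows that the restriction in (4) comes from the estimator and not from the proof.

*Proposition 2:* Suppose that $T_m\to\infty$.

a) For all $n$ and $m$, $\hat D_{n,m}\ge\log\frac{T_m}{2n}$. Hence $\lim_m\hat D_{n,m}=\infty$ for each $n$, and the unrestricted double limit is never finite.

b) Let $P=Q$ and let the two samples be independent. If $\hat D_{n,m}\to0$ in probability along a nonrandom sequence with $n,m\to\infty$, then $T_m/n\to0$ along that sequence.

*Proof:* Let $V=\sum_{i:p_i>0}q_i$. Jensen's inequality gives $\hat D_{n,m}\ge-\log V$. At most $n$ cells have $p_i>0$, so $V\le2n/T$ by (3). This proves a).

In b), $e^{-\hat D_{n,m}}\le V\le1$ forces $\mathrm E(1-V)\to0$. For $T\ge4$, independence, Jensen's inequality, and (3) give

$$\mathrm E[1-V\mid Y_1,\ldots,Y_m]=\sum_iq_i(1-Q(I_i))^n\ge\Big(1-\sum_iq_iQ(I_i)\Big)^n\ge\left(1-\frac2T\right)^n\ge e^{-4n/T}.$$

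Therefore $n/T\to\infty$. □

## IV. Samples With Memory

The quantity $d_m$ in (12) does not involve the $X$ sample, so $d_m\to D$ is an almost-sure property of the $Y$ sample alone. Suppose now that $X_1,X_2,\ldots$ is only stationary and ergodic with marginal $P$. By the ergodic theorem, its empirical distribution function almost surely converges at every rational point. The convergence is then uniform, since the limit is a continuous distribution function. Thus (12) still holds, and so does (5). This recovers [1, Theorem 2] with the limits in the order used in its proof.
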